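\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}\,}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\Rw}{R_T^{\textup{worst}}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Minimax Regret Bound for Robust MOSS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust MOSS is a policy of Wei and Srivastava for the Multi-Armed Bandit (MAB) problem in which rewards are only known to have a bounded moment of order $1+\epsilon$. We give a short, self-contained proof of its order optimal worst-case regret bound. The proof examines each arm at its last pull and applies Wald's identity, so suboptimal arms need no concentration inequality. It covers a larger range of tuning parameters than the original theorem and gives a smaller leading constant, which does not depend on $\epsilon$.
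\end{abstract}

\section{Introduction}\label{sec:introduction}

An agent acting in an unknown environment has to divide its time between gathering information and using it. The stochastic MAB problem of Robbins~\cite{robbins} is the basic model of this trade-off. The agent repeatedly pulls one of $K$ arms, and its \emph{regret} after $T$ pulls is the expected reward lost by not always pulling the best arm. A regret bound is \emph{distribution-free} if it holds uniformly over a class of reward distributions.

For bounded rewards, Audibert and Bubeck~\cite{MOSS} showed that an Upper Confidence Bound (UCB) policy called MOSS attains the optimal distribution-free rate $\sqrt{KT}$. Lattimore and Szepesv\'ari~\cite[Ch.~9]{LS} and Garivier et al.~\cite{GHMS} give streamlined proofs for light-tailed rewards. These proofs make two deviation estimates, one for underestimation of the best arm and one for overestimation of the others.

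Bubeck et al.~\cite{BCL} studied rewards with a bounded moment of order $1+\epsilon$. They proved a lower bound of order $K^{\frac{\epsilon}{1+\epsilon}}T^{\frac{1}{1+\epsilon}}$ and matched it up to a logarithmic factor. Wei and Srivastava~\cite{WS} removed this factor with Robust MOSS. Other policies were later shown to attain the same rate~\cite{HDH,LL}, but the analysis in~\cite{WS} is the only one we know of for Robust MOSS. It separates the arms by the size of their gaps and splits the regret into underestimation and overestimation events. It then treats each part with a maximal Bennett inequality and a Gamma integral, using a sample size threshold for each arm with a large gap.

In this paper, we prove the main theorem of~\cite{WS}, including its explicit constant, by a simpler route. The key observation is that the saturation point of Robust MOSS increases with the sample size. Each saturated reward is therefore bounded above by a variable that is fixed once the reward is drawn, and Wald's identity replaces the whole overestimation analysis. Gaps and sample size thresholds never appear. What remains is a single expectation at the best arm, which we bound with the maximal inequality for nonnegative supermartingales and a geometric series.

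Several ingredients are borrowed. The largest underestimate of the best arm is used in~\cite[Ch.~9]{LS}, and~\cite{GHMS} treats all suboptimal arms alike. Examining an arm at its last pull is a familiar device; see, e.g.,~\cite[Sec.~5]{WYZ}, where it is combined with concentration at every arm. Our supermartingale comes from the method of Catoni~\cite{catoni}, whose time-uniform versions appear in~\cite{WR,BFLS}. The geometric series is a form of the peeling used in~\cite{MOSS,WS}, applied here to saturation points instead of sample sizes. We also use the reverse martingale property of U-statistics~\cite{hoeffding,berk}.

Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:algo} recalls the policy and the theorem. Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:numerical} compares the constants, and Section~\ref{sec:conclusions} concludes.

\section{Background \& Problem Description}\label{sec:background}

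\subsection{Stochastic MAB Problem}
The $i$-th pull of arm $k\in\until{K}$ returns the reward $X_i^k$. All rewards are independent, and those of arm $k$ have a common distribution with mean $\mu_k$. We fix an arm $*$ with the largest mean $\mu^*$. Let $n_k(t)$ be the number of pulls of arm $k$ before time $t$, and let $\tau_k=n_k(T+1)$. Then $\sum_k\tau_k=T$, and the regret is
\[
R_T=T\mu^*-\sum_{k=1}^K\mu_k\,\expt[\tau_k].
\]
We write $x^+=\max(x,0)$ and $\ln_+(x)=\max(\ln x,1)$.

\subsection{Problem Description: Heavy-tailed Rewards}
The assumptions are those of~\cite{WS}.

\begin{assumption}\label{ass1}
There are $u>0$ and $\epsilon\in(0,1]$ such that $\expt\big[|X_1^k|^{1+\epsilon}\big]\le u^{1+\epsilon}$ for every arm $k$.
\end{assumption}

\begin{assumption}\label{ass2}
The policy may depend on $T$, $K$, $u$ and $\epsilon$.
\end{assumption}

The worst-case regret $\Rw$ is the supremum of $R_T$ over all reward distributions that satisfy Assumption~\ref{ass1}.

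\section{The Robust Minimax Policy}\label{sec:algo}

\subsection{Robust MOSS}
Fix parameters $a>1$ and $\eta>0$, and let
\[
\phi(x)=\frac{1}{x}\ln_+\Big(\frac{T}{Kx}\Big),\qquad h(m)=a^{\lfloor\log_a m\rfloor+1}.
\]
The confidence width and the saturation point for $m$ samples are
\[
c_m=u\,\phi(m)^{\frac{\epsilon}{1+\epsilon}},\qquad B_m=u\,\phi\big(h(m)\big)^{-\frac{1}{1+\epsilon}}.
\]
With $\sat(x,B)=\sign(x)\min(|x|,B)$, the UCB of arm $k$ after $m$ samples is
\[
g_m^k=\frac1m\sum_{i=1}^m\sat(X_i^k,B_m)+(1+\eta)c_m .
\]
Robust MOSS pulls every arm once, and at each later time $t$ it pulls an arm with the largest $g^k_{n_k(t)}$. Our goal is to prove the following result, in which $\psi(x)=(1+1/x)\ln(1+x)-1$.

\begin{theorem}[{Wei and Srivastava~\cite[Th.~7]{WS}}]\label{th:WS}
If $\eta\psi(2\eta/a)\ge2a$, then Robust MOSS satisfies
\[
\Rw\le C\,uK^{\frac{\epsilon}{1+\epsilon}}(T/e)^{\frac{1}{1+\epsilon}}+2uK,
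\]
where
\begin{align*}
C={}&\Gamma\Big(\frac1\epsilon+2\Big)\Big[\frac{a}{6+3\eta}\Big]^{\frac1\epsilon}\Big[\frac{3}{\psi(6+3\eta)}\Big]^{\frac{1+\epsilon}{\epsilon}}\\
&+\epsilon\,\Gamma\Big(\frac1\epsilon+2\Big)(6+3\eta)^{-\frac1\epsilon}\Big[\frac{6a}{\psi(2\eta/a)}\Big]^{\frac{1+\epsilon}{\epsilon}}\frac{a}{\ln a}\\
&+(6+3\eta)\big[e+(1+\epsilon)e^{-\frac{\epsilon}{1+\epsilon}}\big].
\end{align*}
\end{theorem}

\subsection{Saturation Points and Confidence Widths}
Dividing the rewards by $u$ divides every UCB and the regret by $u$, so we take $u=1$ in all lemmas and proofs. We set
\[
p=1+\epsilon,\qquad N=\frac{T}{eK},\qquad\delta=N^{-\epsilon/p},
\]
and $L_m=\ln_+\big(eN/h(m)\big)\ge1$. The target rate is $T\delta=eK^{\epsilon/p}(T/e)^{1/p}$. For any reward $X$ and any $B>0$,
\begin{equation}\label{eq:tail}
\expt\big[(|X|-B)^+\big]\le\expt\big[|X|^pB^{-\epsilon}\big]\le B^{-\epsilon}.
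\end{equation}

\begin{lemma}[Properties of $B_m$ and $c_m$]\label{lem:basic}
The sequence $B_m$ is nondecreasing, and for every $m\ge1$,
\begin{gather}
B_m^{-\epsilon}\le c_m,\quad \frac{B_m}{m}\le\frac{aB_m^{-\epsilon}}{L_m},\quad \frac{1}{L_me^{L_m}}\le\frac{B_m^p}{eN},\label{eq:B}\\
mc_m\le\delta(m+N),\qquad\sum_{i=1}^mc_i\le\delta(m+4N).\label{eq:c}
\end{gather}
\end{lemma}

\begin{proof}
The function $\phi$ is decreasing, $h$ is nondecreasing, and $m\le h(m)\le am$. Together with $B_m^p=h(m)/L_m$ and $e^{L_m}\ge eN/h(m)$, this gives the monotonicity and~\eqref{eq:B}.

If $m\ge N$, then $c_m=m^{-\epsilon/p}\le\delta$. If $m=sN$ with $s<1$, then $\epsilon/p\le1/2$ gives
\[
\frac{c_m}{\delta}\le\sqrt{\frac{1-\ln s}{s}}\le\frac{1-\ln\sqrt s}{\sqrt s}.
\]
On $(0,1]$, the last function is decreasing, is at most $1/s$, and has integral $4$. This gives~\eqref{eq:c}.
\end{proof}

\section{Analysis of Robust MOSS}\label{sec:analysis}
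We first bound how far the UCB of one arm can fall below its mean, and then deduce the regret bound.

\subsection{Properties of the Saturated Empirical Mean}
In this subsection we fix an arm and drop its label. We use the following classical fact.

\begin{lemma}[Ville's maximal inequality~\cite{ville}]\label{lem:ville}
If $M_0,\dots,M_n$ is a nonnegative supermartingale and $x>0$, then $\prob(\max_mM_m\ge x)\le\expt[M_0]/x$.
\end{lemma}

One supermartingale accounts for both bias and fluctuation over a whole interval of saturation points.

\begin{lemma}[Error of saturated empirical mean]\label{lem:W}
For every $b>0$, there is a random variable $W\ge0$ such that $\prob(W\ge w)\le e^{-w}$ for all $w\ge0$, and
\[
\mu-\frac1m\sum_{i=1}^m\sat(X_i,B)\le b^{-\epsilon}+\frac{bW}{m}
\]
for all $m\in\until{T}$ and all $B\in[2b/3,b]$.
\end{lemma}

\begin{proof}
For all real $y$ and all $\theta\in[2/3,1]$,
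\begin{equation}\label{eq:catoni}
e^{\sat(y,\theta)}\le1+y+|y|^p.
\end{equation}
Indeed, the right side is at least $3$ if $y>1$ and at least $1$ if $y<-1$. If $|y|\le1$, it is at least $1+y+y^2\ge\max(e^y,3/4)\ge e^{\max(y,-\theta)}$. Now let $M_0=1$ and
\[
M_m=\prod_{i=1}^m\Big(1-\frac{X_i}{b}+\frac{|X_i|^p}{b^p}\Big)e^{\mu/b-b^{-p}}.
\]
The factors are independent and positive, and their means are at most $1$ because $1+x\le e^x$. By Lemma~\ref{lem:ville}, $W=\max_{0\le m\le T}\ln M_m$ has the required tail. Applying~\eqref{eq:catoni} with $y=-X_i/b$ and $\theta=B/b$ gives
\[
\frac1b\sum_{i=1}^m\big(\mu-\sat(X_i,B)\big)-mb^{-p}\le\ln M_m\le W.
\]
Multiplying by $b/m$ completes the proof.
\end{proof}

\begin{lemma}[Largest underestimate]\label{lem:Z}
If $\eta\ge3a/2$, then $Z=\max_{1\le m\le T}(\mu-g_m)^+$ satisfies $\expt[Z]\le(3+3.5a)\delta$.
\end{lemma}

\begin{proof}
For $j\ge0$, let $b_j=(2/3)^jN^{1/p}$, and let $W_j$ be given by Lemma~\ref{lem:W} with $b=b_j$. Note that $b_0^{-\epsilon}=\delta$.

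\noindent\textbf{Case 1:} $B_m\le b_0$. Let $I_j=\{m\le T: b_{j+1}<B_m\le b_j\}$. For nonempty $I_j$, let $\ell_j=\min_{m\in I_j}L_m$. For $m\in I_j$, Lemma~\ref{lem:W} and~\eqref{eq:B} give
\begin{align*}
\mu-g_m&\le\frac{3B_m}{2m}W_j-\eta B_m^{-\epsilon}\le\frac{3a}{2}B_m^{-\epsilon}\Big(\frac{W_j}{L_m}-1\Big)\\
&\le\frac{3a}{2}b_{j+1}^{-\epsilon}\frac{(W_j-\ell_j)^+}{\ell_j}=:Z_j.
\end{align*}
Since $\expt[(W_j-\ell_j)^+]\le e^{-\ell_j}$, the last inequality in~\eqref{eq:B} yields
\[
\expt[Z_j]\le\frac{3a}{2}\,b_{j+1}^{-\epsilon}\,\frac{b_j^p}{eN}\le\frac{9a\delta}{4e}\Big(\frac23\Big)^j.
\]
Hence $\sum_j\expt[Z_j]\le27a\delta/(4e)\le2.5a\delta$.

\noindent\textbf{Case 2:} $B_m>b_0$. Let $V_i=(|X_i|-b_0)^+$. Raising the saturation point from $b_0$ to $B_m$ moves the $i$-th saturated reward by at most $v_i=\min(V_i,B_m)$. Let $U_m$ be the average of $V_iV_l$ over all pairs $i<l\le m$, with $U_1=0$, and let $U=\max_{m\le T}U_m$. Expanding the square of $S=\sum_{i\le m}v_i$ gives $S^2\le B_mS+m^2U$, so $S\le B_m+m\sqrt U$. Lemma~\ref{lem:W} with $B=b=b_0$ now gives
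\begin{align*}
\mu-g_m&\le\delta+\frac{b_0W_0}{m}+\frac{B_m}{m}+\sqrt U-(1+\eta)c_m\\
&\le\delta+a\delta W_0+\sqrt U=:Z',
\end{align*}
because $b_0/m\le B_m/m\le aB_m^{-\epsilon}\le a\min(\delta,c_m)$ by~\eqref{eq:B}.

For $m\ge2$, symmetry shows that $U_m$ is the conditional expectation of $V_1V_2$ given the multiset $\{V_1,\dots,V_m\}$ and the values $V_{m+1},\dots,V_T$. This information grows as $m$ decreases, so $U_T,U_{T-1},\dots,U_2$ is a martingale. Its mean is $(\expt[V_1])^2\le\delta^2$ by~\eqref{eq:tail}. Thus, by Lemma~\ref{lem:ville},
\[
\expt\big[\sqrt U\big]\le\int_0^\infty\min(1,\delta^2/x^2)\,dx=2\delta.
\]
Since $\expt[W_0]\le1$, we get $\expt[Z']\le(3+a)\delta$.

The two cases give $Z\le Z'+\sum_jZ_j$, and the lemma follows.
\end{proof}

\begin{remark}
Case 2 serves only to make the constant independent of $\epsilon$. To obtain the optimal order in $K$ and $T$, one may delete it and let $j$ run over all integers in Case 1. Since $\ell_j\ge1$, the terms with $j<0$ are bounded by a geometric series with sum $O(a\delta/\epsilon)$.
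\end{remark}

\subsection{Distribution-free Regret Bound}
We now prove Theorem~\ref{th:WS} in a stronger form.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass1} and~\ref{ass2}, if $\eta\ge3a/2$, then Robust MOSS satisfies
\[
\Rw\le C'uK^{\frac{\epsilon}{1+\epsilon}}(T/e)^{\frac{1}{1+\epsilon}}+uK,
\]
where $C'=e\,(7+5a+1.4\eta)$. Moreover, $\eta\psi(2\eta/a)\ge2a$ implies both $\eta\ge3a/2$ and $C'<C$.
\end{theorem}

\begin{remark}
The regret analysis uses only that $h$ is nondecreasing and $m\le h(m)\le am$. The bound with $C'$ therefore also holds for the policy with $h(m)=m$ and $a=1$.
\end{remark}

\begin{proof}
Assumption~\ref{ass1} gives $|\mu_k|\le1$. If $T<K$, then $\delta>1$ and the bound follows from $R_T\le2T$, so let $T\ge K$. Let $Z$ be the variable of Lemma~\ref{lem:Z} for arm $*$. We proceed in three steps.

\noindent\textbf{Step 1:} We examine each arm $k$ at its last pull. Let
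\[
Y_i^k=\max(X_i^k,-B_i).
\]
Since the saturation points are nondecreasing,
\begin{equation}\label{eq:key}
\sat(X_i^k,B_m)\le Y_i^k\quad\text{for all }m\ge i.
\end{equation}
Take $m=\tau_k-1$. If $m\ge1$, the last pull of arm $k$ occurs at a time $t>K$, and $g_m^k\ge g^*_{n_*(t)}\ge\mu^*-Z$. Multiplying by $m$ and using~\eqref{eq:key} and~\eqref{eq:c}, we get
\[
m\mu^*\le\tau_kZ+(1+\eta)\delta(\tau_k+N)+\sum_{i=1}^{m}Y_i^k.
\]
This also holds if $m=0$. For the last reward, we have $\mu^*\le1+B_{\tau_k}+Y_{\tau_k}^k$, where $B_{\tau_k}\le a\tau_kc_{\tau_k}\le a\delta(\tau_k+N)$ by Lemma~\ref{lem:basic}. Adding the two inequalities gives
\begin{equation}\label{eq:arm}
\tau_k\mu^*\le1+\tau_kZ+(1+\eta+a)\delta(\tau_k+N)+\sum_{i=1}^{\tau_k}Y_i^k.
\end{equation}

\noindent\textbf{Step 2:} We take expectations, following the proof of Wald's identity. Whether arm $k$ is pulled an $i$-th time is decided before $X_i^k$ is seen, so the event $\{\tau_k\ge i\}$ is independent of $Y_i^k$. Also, $\expt[Y_i^k]\le\mu_k+c_i$ by~\eqref{eq:tail} and~\eqref{eq:B}. Hence, by~\eqref{eq:c},
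\begin{align*}
\expt\bigg[\sum_{i=1}^{\tau_k}Y_i^k\bigg]&\le\sum_{i=1}^T\prob(\tau_k\ge i)(\mu_k+c_i)\\
&\le\mu_k\expt[\tau_k]+\delta\big(\expt[\tau_k]+4N\big).
\end{align*}
Sum~\eqref{eq:arm} over $k$, using $\sum_k\tau_k=T$ and $KN=T/e$, and take expectations. With Lemma~\ref{lem:Z}, we obtain
\begin{align*}
R_T&\le K+T\,\expt[Z]+T\delta\Big[(1+\eta+a)\Big(1+\frac1e\Big)+1+\frac4e\Big]\\
&\le K+(7+5a+1.4\eta)\,T\delta,
\end{align*}
which is the stated bound.

\noindent\textbf{Step 3:} We compare with Theorem~\ref{th:WS}. Its hypothesis says that $x\psi(x)\ge4$ at $x=2\eta/a$. The function $x\psi(x)=(1+x)\ln(1+x)-x$ is increasing for $x>0$ and is less than $3.73$ at $x=3.8$. Therefore $\eta>1.9a$, and
\[
C'<20+11\eta<(6+3\eta)(e+1).
\]
Since $e^{-\epsilon/p}\ge1-\epsilon/p=1/p$, the right side is at most the last of the three positive terms of $C$.
\end{proof}

\section{Numerical Illustration}\label{sec:numerical}
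Table~\ref{tab} evaluates both constants at $a=1.1$ and $\eta=2.2$, the parameters of the experiment in~\cite{WS}. With the other parameters fixed, $C$ grows faster than exponentially in $1/\epsilon$ as $\epsilon\to0$, and it diverges as $a\to1$. Theorem~\ref{th:main} shows that both divergences come from the earlier analysis and not from the policy.

\begin{table}[ht]
\caption{Leading constants (rounded) for $a=1.1$ and $\eta=2.2$}
\label{tab}
\centering
\begin{tabular}{c|cccc}
$\epsilon$ & $1$ & $0.5$ & $0.2$ & $0.1$\\ \hline
$C$ (Theorem~\ref{th:WS}) & $128$ & $109$ & $450$ & $4.2\times10^5$\\
$C'$ (Theorem~\ref{th:main}) & $42.4$ & $42.4$ & $42.4$ & $42.4$
\end{tabular}
\end{table}

\section{Conclusions and Future Direction}\label{sec:conclusions}
We derived the worst-case regret bound for Robust MOSS from one deviation estimate at the best arm and Wald's identity. For fixed $a$ and $\eta$, the resulting bound matches the lower bound of~\cite{BCL} up to a factor that is independent of $\epsilon$. We did not revisit the separate distribution-dependent bound~\cite[Th.~8]{WS}. It would be interesting to know whether~\eqref{eq:key} also shortens the proof of that bound and improves its constants.

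\end{document}
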